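\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\BD}{\textrm{BD-LTL}}
\newcommand{\ND}{\textrm{ND-LTL}}
\newcommand{\U}{\operatorname{U}}
\renewcommand{\S}{\operatorname{S}}
\newcommand{\X}{\operatorname{X}}
\newcommand{\Y}{\operatorname{Y}}
\newcommand{\G}{\operatorname{G}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\C}{\operatorname{C}}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\Prev}{\operatorname{Prev}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\st}{\mathit{start}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\nop}{\mathrm{nop}}

\title{The Cost of Changing Direction on Finite~Data~Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
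The temporal logics BD-LTL and ND-LTL navigate along the occurrences of data values. Satisfiability becomes much easier when this navigation is restricted to one direction. We ask whether a specification of finite data words can be rewritten to obey such a restriction, and at what cost.
The number $k$ of alternating blocks of future and past navigation induces a strict hierarchy.
For every $k\ge2$ it is undecidable whether a BD-LTL formula with a single attribute has an equivalent on level $k$, and the size of the smallest such equivalent has no computable bound, although equivalence of BD-LTL formulae is decidable. The same holds for rewriting into Boolean combinations of one-way formulae.
On the first level, we prove both statements for translations from the past to the future fragment of ND-LTL with two layers of data.
Between the two \textsc{2ExpSpace}-complete fragments of BD-LTL the blow-up is at least Ackermannian, and the existence of a translation is undecidable relative to an assumption given in the past fragment.
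\end{abstract}

\section{Introduction}

A data word records, for every step of an execution, an action and the identities of the objects taking part in it.
The logic BD-LTL of Kara, Schwentick and Zeume~\cite{KSZ} adds to LTL \emph{class operators} that follow one identity into the future or into the past.
Decker, Habermehl, Leucker and Thoma~\cite{DHLT} extended it to ND-LTL, which follows hierarchically ordered tuples of identities, and showed that the direction of navigation matters.
Over finite words, satisfiability of BD-LTL is decidable but as hard as Petri net reachability~\cite{KSZ}, hence \textsc{Ackermann}-hard~\cite{CO,Leroux}. The fragments $\BD^+$ and $\BD^-$, with only future or only past class operators, are \textsc{2ExpSpace}-complete.
ND-LTL is undecidable, whereas $\ND^+$ and $\ND^-$ are decidable~\cite{DHLT}.

These restrictions are syntactic. One would like to extend the results to every specification that \emph{can} be written with fewer changes of direction, by recognising such specifications and rewriting them.
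For plain LTL, Gabbay's theorem~\cite{Gabbay} does this: every formula can be effectively turned into a Boolean combination of future and past formulae.
We show how badly the analogue fails for class operators.

\paragraph{Contributions.}
Let $\BD^+_k$ and $\BD^-_k$ allow $k$ alternating blocks of class operators, the innermost block being future or past, respectively. The fragments of~\cite{DHLT} are the case $k=1$.
We first show that the hierarchy is strict (Theorem~\ref{thm:strict}).
Our main result is that definability in $\BD^\pm_k$ is undecidable for every $k\ge2$, with no computable bound on the size of the translation (Theorem~\ref{thm:main}). It holds for a single attribute, where any \emph{proposed} translation can be checked.
We then treat the first level (Theorems~\ref{thm:nested}--\ref{thm:relative}).
Table~\ref{tab:overview} lists the bounds. One case remains open: we do not know whether $\BD^+$-definability of a $\BD^-$ formula is decidable in the absence of an assumption.

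\begin{table}[t]
\centering\small
\caption{Translations over finite data words. The last column concerns formulae that do have a translation. All entries remain valid with $+$ and $-$ exchanged.}
\label{tab:overview}
\begin{tabular}{p{0.26\textwidth}p{0.25\textwidth}p{0.16\textwidth}p{0.28\textwidth}}
\hline
Source & Target & Existence & Size\\
\hline
$\BD^-_k$, $k\ge2$ & $\BD^+_k$ & undecidable & no computable bound\\
$\BD^-_2$ & Boolean closure of $\BD^\pm$ & undecidable & no computable bound\\
$\ND^-$, height 2 & $\ND^+$ or $\BD^+$ & undecidable & no computable bound\\
$\BD^-$ under a $\BD^-$ assumption & $\BD^+$ & undecidable & no computable bound\\
$\BD^-$ & $\BD^+$ & open & at least Ackermannian\\
\hline
\end{tabular}
\end{table}

The main proof has two parts.
A past formula can see how two distinguished objects are interleaved. By Ramsey's theorem, a future formula cannot see this once the objects are surrounded by enough others, and it is undecidable whether it can infer the answer from their individual behaviours.
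We then ask for many such answers to be carried along a zigzag of data links and compared. The number of available blocks suffices only if the answers are already known after the first one.

\paragraph{Related Work.}
Later work on ordered navigation concerns the complexity of satisfiability and of the underlying nested counter systems~\cite{DT,BS}. Bounds of that kind do not distinguish two fragments that are mirror images of each other. We know of no earlier undecidability or succinctness result for changing the direction of class navigation.
Closest to Theorem~\ref{thm:strict} is the work of Colcombet and Manuel~\cite{CM}. They study fixpoint logics on data words with boundedly many reversals, or boundedly many switches between global and class modalities, and prove that the number of switches induces a strict hierarchy.
Benedikt, Ley and Puppis~\cite{BLP} study first-order definability for register automata.
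For some decidable two-variable logics, interpolant existence and separation are undecidable~\cite{WZ,KTWZ}. Theorem~\ref{thm:relative} is a separation result of this kind, whereas Theorem~\ref{thm:main} concerns equivalence on all words.

We use several known ideas: the fooling set for disjointness~\cite{KN}, Post's comparison of a computation with a shifted copy of itself, the passage from undecidability to non-recursive trade-offs~\cite{Hartmanis}, and the encoding of reset counters by pairs of attributes from~\cite[Section~5]{DHLT}.

\paragraph{Example.}
Consider a pool of connections identified by an attribute $x$.
The formula $\G(\mathit{create}\to\C^0_x\neg\Y^=\top)$ demands that created connections are new. It is turned around at no cost, into $\G\neg\C^0_x\X^=\mathit{create}$.
The formula $\G(\mathit{release}\to\C^0_x\Y^=\mathit{acquire})$ is more delicate, because no future operator leads to an offending release of an unknown connection.
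If the rest of the specification keeps at most $B$ acquisitions open, we can count instead: the releases must be as many as the positions satisfying $\mathit{acquire}\land\C^0_x\X^=\mathit{release}$.
The resulting formula grows with $B$, and $B$ may be only implicit in the specification.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. All data words in this paper are finite and non-empty.

\subsubsection{Data Words and Formulae.}
Fix finite sets $AP$ of propositions and $A$ of attributes, and an infinite set $\Delta$ of data values.
A \emph{data word} $w$ assigns to each position $0\le i<|w|$ a subset of $AP$ and a valuation $A\to\Delta$.
The set $A$ carries a \emph{tree order}, a partial order in which the elements below any attribute form a chain. Its \emph{height} is the size of a longest chain.
The \emph{key} $\kappa(i,y)$ is the tuple of the values at position $i$ of the attributes $y'\le y$, in increasing order. A key \emph{occurs} at $i$ if it equals $\kappa(i,y)$ for some $y$.

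As in~\cite{DHLT}, ND-LTL has \emph{position formulae} $\varphi$ and \emph{class formulae} $\psi$, where $p\in AP$, $y\in A$, and $r\in\mathbb Z$ is an \emph{offset}:
\begin{align*}
\varphi&::=p\mid\varphi\land\varphi\mid\neg\varphi\mid\X\varphi\mid\Y\varphi\mid\varphi\U\varphi\mid\varphi\S\varphi\mid\C^r_y\psi,\\
\psi&::=@y\mid\psi\land\psi\mid\neg\psi\mid\X^=\psi\mid\Y^=\psi\mid\psi\U^=\psi\mid\psi\S^=\psi\mid\varphi.
\end{align*}
The LTL operators, including $\F$ and $\G$, have their usual meaning. Further,
\[
\begin{array}{lll}
(w,i)&\models\C^r_y\psi&\text{iff }0\le i+r<|w|\text{ and }(w,i+r,\kappa(i,y))\models\psi,\\
(w,i,\kappa)&\models\varphi&\text{iff }(w,i)\models\varphi,\\
(w,i,\kappa)&\models@y&\text{iff }\kappa(i,y)=\kappa,\\
(w,i,\kappa)&\models\X^=\psi&\text{iff }\kappa\text{ has a first occurrence }i'>i\text{, and }(w,i',\kappa)\models\psi,\\
(w,i,\kappa)&\models\psi_1\U^=\psi_2\;&\text{iff }(w,i',\kappa)\models\psi_2\text{ for an occurrence }i'\ge i\text{ of }\kappa\text{, and}\\
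&&\quad(w,i'',\kappa)\models\psi_1\text{ for all its occurrences }i\le i''<i'.
\end{array}
\]
The \emph{past class operators} $\Y^=,\S^=$ mirror the \emph{future class operators} $\X^=,\U^=$. BD-LTL is the case of the discrete order, where keys are single values.

Two formulae are \emph{equivalent} if they hold at position $0$ of the same data words.
The \emph{size} $|\chi|$ is the number of nodes in the syntax tree of $\chi$ plus the absolute values of its offsets.
We fix a minimal attribute $x$ and abbreviate
\[
\Next_{y,\gamma}\varphi:=\C^0_y\X^=\bigl(\neg(@y\land\gamma)\U^=(@y\land\gamma\land\varphi)\bigr).
\]
This evaluates $\varphi$ at the first later position that satisfies $\gamma$ and has the same key for $y$. Its mirror image is $\Prev_{y,\gamma}$. We omit $\gamma=\top$ and $y=x$.

We use two classical facts. Every first-order formula over word positions with at most one free variable has an LTL equivalent~\cite{Kamp}. The language of a counter-free automaton is first-order definable~\cite{MP}.

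\subsubsection{Multi-counter Systems.}
A \emph{reset multi-counter system} $\mathcal M$ is a finite graph with initial states. Each transition is labelled by $\nop$, or by $\inc_c$, $\dec_c$ or $\res_c$ for a counter $c$.
A \emph{run} is a finite path from an initial state along which no counter becomes negative. Counters start at $0$, and $\res_c$ sets $c$ to $0$.
Let $b(\mathcal M)\in\mathbb N\cup\{\infty\}$ be the supremum of the counter values in runs.
It is undecidable whether $b(\mathcal M)$ is finite~\cite{DFS}.
There are systems $\mathcal M_n$ without resets, of size polynomial in $n$, with $\mathrm{Ack}(n)\le b(\mathcal M_n)<\infty$~\cite{MM}. Here $\mathrm{Ack}$ is a version of Ackermann's function.

\section{Alternating Navigation in BD-LTL}
\label{sec:alt}

This section defines the hierarchy and proves a size bound on which our later results rest.

\begin{definition}[Levels]
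Read each branch of a syntax tree from the leaf to the root, writing $+$ for a future and $-$ for a past class operator.
For $k\ge1$, a formula is in $\ND^+_k$ if all these words belong to $+^*\,{-^*}\,{+^*}\cdots$ with $k$ factors, and in $\ND^-_k$ if they belong to $-^*\,{+^*}\,{-^*}\cdots$ with $k$ factors.
For the discrete order we write $\BD^\pm_k$. We omit the index $k=1$.
\end{definition}

The LTL operators are unrestricted on every level. Both fragments of level $k$ are contained in both fragments of level $k+1$. Reversing words exchanges $+$ and $-$, so we state each result for one direction only.

Fix $k\ge1$ and $h\in\{k-1,k\}$ with $h\ge1$. For a position formula $\beta$ put $\sigma_h:=\beta$ and, for $0\le j<h$,
\[
\sigma_j:=\begin{cases}\Next\X\sigma_{j+1}&\text{if }k-j\text{ is even},\\ \Prev\X\sigma_{j+1}&\text{if }k-j\text{ is odd},\end{cases}
\qquad
\zeta_{k,h}(\beta):=\F(\rt\land\sigma_0\land\X\sigma_0).
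\]
Thus $\zeta_{k,h}(\beta)$ asks for a root from which two zigzag paths both lead to $\beta$. If $\beta\in\BD^-$, then $\zeta_{k,h}(\beta)\in\BD^-_k$.

\begin{definition}[Relay]
A \emph{$(k,h)$-relay} of \emph{width} $N$ and \emph{margin} $R$ is a family of data words $w(P,Q)$, for $P,Q\subseteq[N]$. They are partitioned into the same intervals $Z_{-h},\dots,Z_h$, called \emph{zones}, as follows.
\begin{enumerate}[(1)]
\item A zone $Z_j$ is \emph{early} if $k-|j|$ is even and \emph{late} otherwise. All early zones precede all late zones.
\item Each zone begins and ends with $R$ \emph{padding} positions. They carry no propositions, and their values occur nowhere else.
\item Exactly $N$ positions carry $\rt$, all in $Z_0$. The $n$-th of them is the $n$-th \emph{exit} towards $Z_{-1}$, and its successor is the $n$-th exit towards $Z_1$. These $2N$ positions are distinct.
\item Between its paddings, a zone $Z_j$ with $0<|j|<h$ consists of $N$ pairs of positions, an \emph{entry} followed by an \emph{exit}.
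\item Between their paddings, $Z_{-h}$ and $Z_h$ consist of $N$ entries, each followed by a \emph{cell}. A cell is a data word with two versions of equal length, \emph{on} and \emph{off}. The $n$-th cell of $Z_{-h}$ is on iff $n\in P$, and that of $Z_h$ is on iff $n\in Q$. Nothing else depends on $P$ and $Q$.
\item The $n$-th entry of $Z_j$ has the same $x$-value as the corresponding $n$-th exit of the zone whose index is one step closer to $0$. This value occurs nowhere else, and no other value is used in two zones.
\end{enumerate}
\end{definition}

Suppose that in all these words $\beta$ holds at the first position of a cell iff the cell is on. Following the links in (6) gives
\begin{equation}\label{eq:disj}
w(P,Q)\models\zeta_{k,h}(\beta)\iff P\cap Q\ne\emptyset .
\end{equation}

To compare class formulae in words with different data, call $(i,i',y)$ a \emph{point} if $i,i'$ are positions with $|i-i'|\le R$ and $y\in A$. The truth value of a formula at this point is its truth value in $(w,i,\kappa(i',y))$. The point \emph{lies in} a zone if both $i$ and $i'$ do.

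\begin{lemma}[Relays]\label{lem:relay}
Let $\chi\in\ND^+_k$, for any tree order. Consider a $(k,h)$-relay of width $N$ and margin $R=|\chi|$. If $h=k-1$, assume that the truth value at each point of each subformula of $\chi$ without past class operators is independent of $P$ and $Q$.
If $\chi$ holds in $w(P,Q)$ exactly when $P\cap Q\ne\emptyset$, then $N\le(4k+2)|\chi|^2$.
\end{lemma}

A block of future class operators lets early zones read from late ones, and a block of past class operators does the opposite. Each block therefore moves information by one zone at most.
The first block is wasted: for $h=k$ it points the wrong way, and for $h=k-1$ we have assumed so.
Hence $P$ and $Q$ interact only through the few truth values that LTL operators and offsets carry over zone boundaries. Deciding disjointness needs $N$ such bits. The full proof is in Appendix~\ref{apx:alt}.

Take $h=k$, and let a cell be one position that carries a proposition $p$ iff it is on. Such relays exist for all $N$ and $R$. By \eqref{eq:disj} and Lemma~\ref{lem:relay}, no formula of $\BD^+_k$ is equivalent to $\zeta_{k,k}(p)$.

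\begin{theorem}[Strictness]\label{thm:strict}
For every $k\ge1$, the fragments $\BD^+_k$ and $\BD^-_k$ are incomparable over finite data words with one attribute. In particular, both are strictly less expressive than each fragment of level $k+1$.
\end{theorem}

\section{Definability in $\BD^\pm_k$ is Undecidable for $k\ge2$}
\label{sec:main}

We now replace $p$ by a past formula for which it is undecidable whether a future formula can take its place. This yields our main result.

\begin{theorem}[Undecidability]\label{thm:main}
Let $k\ge2$. Let $\mathcal L\subseteq\BD^+_k$ be a decidable set of formulae that contains all conjunctions of a $\BD^-$ formula and a $\BD^+_{k-1}$ formula, for instance $\BD^+_k$ itself.
Over finite data words, it is undecidable whether a given $\BD^-_k$ formula has an equivalent in $\mathcal L$. No computable function of the given formula bounds the size of a smallest equivalent in $\mathcal L$, where one exists.
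Both statements hold already for given formulae with one attribute and all offsets $0$.
\end{theorem}

Throughout this section $A=\{x\}$.

\subsection{From Turing Machines to Dialogues}

Fix a deterministic Turing machine $\mathcal U$ whose accepted and rejected inputs are \emph{recursively inseparable}: no decidable set contains all accepted inputs and no rejected one. Such machines exist~\cite{Rogers}.
We assume that the tape is infinite to the right only, that the head never leaves it, and that halting configurations repeat forever.
Let $\Sigma$ consist of the tape symbols, the pairs of a state and a tape symbol, and $\#$. A letter is \emph{accepting} or \emph{rejecting} if it contains such a state.

For an input $u$, let $c_0$ be the initial configuration followed by a blank, and write the $n$-th configuration $c_n$ with $|c_0|+n$ cells. Put $\iota=\#c_0\#$ and $z=\#c_0\#c_1\#c_2\cdots$.
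Define $g:\Sigma^3\to\Sigma^+$ as follows. If the middle letter is $\#$, the result is a blank followed by $\#$. Otherwise it is the content of the middle cell after one step, chosen arbitrarily for triples that cannot occur.
For a word $t=t_0t_1\cdots$ let
\[
\Gamma(t)=\iota\;g(t_0t_1t_2)\,g(t_1t_2t_3)\cdots .
\]
Then $z=\Gamma(z)$. Since $|\iota|\ge3$ and $g$ is non-erasing, the factor $g(t_{n-2}t_{n-1}t_n)$ starts at an index greater than $n$.

We add an end marker $\$$, and a barred copy $\bar a$ of every letter $a$. Let
\[
E=\{a\bar a\mid a\in\Sigma\}^*\,\$\,\bar{\$}.
\]
Let $K_u$ consist of the words
\[
\iota\;\bar t_0\,\bar t_1\;\bar t_2\,g(t_0t_1t_2)\;\bar t_3\,g(t_1t_2t_3)\cdots\bar t_n\,g(t_{n-2}t_{n-1}t_n)\;\bar t_{n+1}\cdots\bar t_{n'}\;\$\,\bar{\$},
\]
with $2\le n\le n'$ and $t_i\in\Sigma$, in which some unbarred letter is accepting and no unbarred letter is rejecting.
Words of $K_u$ begin with two unbarred letters, so $E\cap K_u=\emptyset$.
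Both languages are effectively first-order definable. For $K_u$, the main condition is that each maximal unbarred block between $\iota$ and $\$$ equals $g$ of the last three barred letters before it.

As propositions we use $\Sigma\cup\{\$,\st_0,\st_1,\rt\}$.
A \emph{session} of a data word begins at a position carrying $\st_0$. It ends just before the next such position, or at the end of the word.
For $e\in\{0,1\}$, a position is \emph{$e$-marked} if it satisfies $\C^0_x\Y^=(\top\S^=\st_e)$.
The \emph{dialogue} of a session is the sequence of the letters at its marked positions, those at $1$-marked positions being barred.
Let $\alpha_u$ express the following properties.
\begin{enumerate}[({A}1)]
\item $\st_1$ holds exactly at the successors of $\st_0$-positions, and never together with $\st_0$. We call these two positions the \emph{starts} of the session.
\item No start satisfies $\Prev\top$, and no position satisfies $\Prev\$$.
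\item Every marked position carries exactly one letter from $\Sigma\cup\{\$\}$, and the dialogue of every session is in $E\cup K_u$.
\end{enumerate}
By (A1) and (A2), no position has both marks.
Let $\beta$ say that a session begins at the current position and that its dialogue is in $E$.
Both (A3) and $\beta$ are first-order conditions on propositions and marks. Hence $\alpha_u$ and $\beta$ can be computed as $\BD^-$ formulae with all offsets $0$. Note that $\beta$ does not depend on $u$.

\begin{lemma}\label{lem:session}
In a model of $\alpha_u$, the $e$-marked positions of a session are exactly the later occurrences of the value at its $\st_e$-position.
\end{lemma}
\begin{proof}
By induction, the values of the starts of earlier sessions do not occur in the present session. Its $e$-marked positions therefore carry the value of its own $\st_e$-position.
By (A3) one of them carries $\$$, and by (A2) the value does not occur after that position. \qed
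\end{proof}

\begin{lemma}[Rejection]\label{lem:reject}
If $\mathcal U$ rejects $u$, there is $\beta'\in\BD^+$ that holds at the same positions as $\beta$ in every model of $\alpha_u$.
\end{lemma}
\begin{proof}
The word $z$ has no accepting letter. Choose $m$ such that $z_{m-1}$ is rejecting, and put
\[
\beta':=\st_0\land\bigwedge_{n=1}^{m}\bigwedge_{a\in\Sigma}\bigl(\Next^na\leftrightarrow\X\Next^na\bigr).
\]
Consider a session. Let $s,t\in\Sigma^*$ be the unbarred and the barred part of its dialogue, without end markers.
By Lemma~\ref{lem:session}, $\beta'$ holds at its beginning iff $s$ and $t$ coincide after truncation to length $m$. This is so if the dialogue is in $E$.

Suppose it is also so for a dialogue in $K_u$. Then $s=\Gamma(t')$ for a prefix $t'$ of $t$.
We show $s_i=z_i$ for all $i<\min(m,|s|)$ by induction.
The letter $s_i$ lies in $\iota$ or in a factor $g(t_{n-2}t_{n-1}t_n)$ with $n<i$. The first case is immediate. In the second, $t_0\cdots t_n=s_0\cdots s_n=z_0\cdots z_n$. So $\Gamma(t')$ and $\Gamma(z)=z$ agree up to the end of this factor, and $s_i=z_i$.

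If $|s|\ge m$, then $s$ contains a rejecting letter. Otherwise $s$ is a prefix of $z$ and contains no accepting letter. Both contradict the definition of $K_u$. \qed
\end{proof}

\subsection{Hiding the Order of a Dialogue}

Now let $\mathcal U$ accept $u$. Take a prefix $t'$ of $z$, of length at least $3$, that contains an accepting letter.
Then $s=\Gamma(t')$ is a longer prefix of $z$, and it contains no rejecting letter.
Consequently, both $E$ and $K_u$ contain an interleaving of $s\$$ with its barred copy. We hide from future navigation which one is used.

Let $L=|s\$|$. A \emph{crowd} with margin $R$ and $n$ rounds consists of two starts, then $R$ unlabelled positions with values occurring nowhere else, and then a \emph{body} of $n$ consecutive intervals, the \emph{rounds}.
For each set $S=\{i_1<\dots<i_L\}\subseteq[n]$ there is a separate value $d_S$. It occurs in the body at $L$ positions, one in each of the rounds $i_1,\dots,i_L$, and these positions spell $s\$$. The body has no other positions, and the order within each round is fixed arbitrarily.

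A \emph{setting} is a pair $(S,T)$ of disjoint $L$-subsets of $[n]$. It gives the two starts the values $d_S$ and $d_T$.
The dialogue is then the interleaving of $s\$$ and its barred copy described by the relative order of $S$ and $T$. Every interleaving is obtained by splitting any given set of $2L$ rounds into $S$ and $T$.

\begin{lemma}[Crowds]\label{lem:crowd}
For every BD-LTL formula $\chi$ there is $n$ with the following property.
Consider a data word that contains any number of disjoint crowds with margin $R=|\chi|$ and $n$ rounds, the values of each crowd occurring only inside it.
Then one can choose a set $H\subseteq[n]$ of size $2L$ for each crowd such that all choices of settings within these sets give the same truth value, at each point, to each subformula of $\chi$ without past class operators.
\end{lemma}

Only a future operator applied to the value of a start can notice the setting, and what it sees depends on one $L$-subset. We apply Ramsey's theorem once for each such operator. Appendix~\ref{apx:main} gives the proof.

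\begin{proof}[of Theorem~\ref{thm:main}]
For an input $u$ let
\[
\Psi_u:=\alpha_u\land\zeta_{k,k-1}(\beta)\ \in\ \BD^-_k .
\]
If $\mathcal U$ rejects $u$, then $\Psi_u$ is equivalent to $\alpha_u\land\zeta_{k,k-1}(\beta')$ by Lemma~\ref{lem:reject}.
The innermost of the $k-1$ steps in $\zeta_{k,k-1}$ is $\Next$, and it forms one block with the operators of $\beta'$. So $\zeta_{k,k-1}(\beta')\in\BD^+_{k-1}$, and the conjunction is in $\mathcal L$.

Suppose that $\mathcal U$ accepts $u$ and that $\chi\in\BD^+_k$ is equivalent to $\Psi_u$.
Build a $(k,k-1)$-relay of margin $|\chi|$ and width $N>(4k+2)|\chi|^2$ whose cells are crowds as in Lemma~\ref{lem:crowd}.
For each cell choose two settings within its set $H$: one with dialogue in $E$, which is the version \emph{on}, and one with dialogue in $K_u$, which is \emph{off}.
All words of the relay satisfy $\alpha_u$, and $\beta$ holds at the beginning of exactly the cells that are on.
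By \eqref{eq:disj}, $\chi$ holds in $w(P,Q)$ iff $P\cap Q\neq\emptyset$.
Lemma~\ref{lem:crowd} provides the assumption of Lemma~\ref{lem:relay}, which contradicts the choice of $N$.

So the set of all $u$ for which $\Psi_u$ has an equivalent in $\mathcal L$ contains every rejected input and no accepted one. It is therefore undecidable.
Given a computable size bound we could decide it, by listing the finitely many candidates and testing each for equivalence with $\Psi_u$. That test is an instance of BD-LTL satisfiability, which is decidable~\cite{KSZ}. \qed
\end{proof}

The case $k=2$ shows that one cannot even recognise the formulae that admit a separation of their class operators in the manner of Gabbay.

\begin{corollary}
Over finite data words with one attribute, it is undecidable whether a $\BD^-_2$ formula is equivalent to a Boolean combination of $\BD^+$ and $\BD^-$ formulae. The size of a smallest such combination has no computable bound.
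\end{corollary}

\section{Definability in $\ND^\pm$ and $\BD^\pm$}
\label{sec:first}

The preceding proof needs $k\ge2$, because the target logic has to express $\alpha_u$. For the first level we let a counter system control the width of a relay instead.

Given $\mathcal M$, add for each counter $c$ a cycle of three new states, labelled $\dec_c$, $\nop$, $\nop$. From each old state add a $\nop$-transition to the source of this $\dec_c$. Call the resulting system $\mathcal M'$, and the middle transition of each cycle a \emph{root transition}.
Then $b(\mathcal M')=b(\mathcal M)$, and this is also the supremum of the number of root transitions in a run.

For each counter $c$ that has a reset transition, we use two attributes $e_c<y_c$, incomparable to all others. For every other counter we put $y_c=x$.
The transitions of $\mathcal M'$ serve as propositions. We write $\inc_c$, $\dec_c$, $\res_c$ for the disjunctions of the transitions with these labels, and $\mathrm{op}_c$ for $\inc_c\lor\dec_c$.
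Consider the following properties.
\begin{enumerate}[(B1)]
\item The positions that carry a transition form an interval, and each carries exactly one. They spell a path of $\mathcal M'$ from an initial state. The proposition $\rt$ holds exactly at the root transitions.
\item For every attribute $e_c$, each position of the interval except the first satisfies $\res_c\lor\C^{-1}_{e_c}@e_c$. Moreover, $\G(\res_c\to\neg\Prev_{e_c}\top)$ holds.
\item For every counter $c$, $\G(\dec_c\to\Prev_{y_c,\mathrm{op}_c}\inc_c)$ holds.
\end{enumerate}
Let $\Phi_{\mathcal M}$ be the conjunction of (B1)--(B3) and $\zeta_{1,1}(p)$. It is an $\ND^-$ formula of size polynomial in $\mathcal M$, over an order of height at most two. If $\mathcal M$ has no resets, it is a $\BD^-$ formula with one attribute and all offsets $0$.

\begin{lemma}\label{lem:counter}
\begin{enumerate}[(a)]
\item If $b(\mathcal M)$ is finite, there is a formula without past class operators that is equivalent to $\Phi_{\mathcal M}$, both when it is read over the given order and when it is read over the discrete order.
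\item If $\chi\in\ND^+$, over any tree order on the attributes, is equivalent to $\Phi_{\mathcal M}$, then $b(\mathcal M)\le6|\chi|^2$.
\end{enumerate}
\end{lemma}

For (a), we replace (B3) by counting as in the introductory example, and we name the boundedly many roots individually. For (b), a run with $N$ root transitions serves as the zone $Z_0$ of a $(1,1)$-relay. The proof is in Appendix~\ref{apx:first}.

So $\Phi_{\mathcal M}$ has a future equivalent iff $b(\mathcal M)$ is finite, which is undecidable.
A computable size bound $f$ would give $b(\mathcal M)\le6f(\Phi_{\mathcal M})^2$ whenever $b(\mathcal M)$ is finite. This inequality can be tested by exploring finitely many configurations, so there is no such $f$.

\begin{theorem}[Nested data]\label{thm:nested}
Over finite data words, it is undecidable whether an $\ND^-$ formula over an order of height two has an equivalent in $\ND^+$ over the same order. The size of a smallest equivalent has no computable bound. Both statements also hold for equivalents in $\BD^+$.
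\end{theorem}

For the reset-free systems $\mathcal M_n$ of Mayr and Meyer, Lemma~\ref{lem:counter} gives the following.

\begin{theorem}[Ackermannian blow-up]\label{thm:ack}
There are $\BD^-$ formulae $\Phi_n$ of size polynomial in $n$, with one attribute and all offsets $0$, such that over finite data words $\Phi_n$ has an equivalent in $\BD^+$, but every such equivalent has size at least $\sqrt{\mathrm{Ack}(n)/6}$.
\end{theorem}

Finally, a translation often has to be correct only on the executions that satisfy some assumption. Consider the formula $\beta$ of Section~\ref{sec:main} on the models of $\alpha_u$.
If $\mathcal U$ rejects $u$, Lemma~\ref{lem:reject} gives a translation into $\BD^+$.
If $\mathcal U$ accepts $u$, apply Lemma~\ref{lem:crowd} to any $\chi\in\BD^+$ and to a word consisting of a single crowd. This gives two models of $\alpha_u$ that agree on $\chi$ and disagree on $\beta$.
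Since the correctness of a candidate is again decidable, we conclude as for Theorem~\ref{thm:main}.

\begin{theorem}[Assumptions]\label{thm:relative}
There is a fixed $\BD^-$ formula $\beta$ with one attribute for which the following is undecidable: given $\alpha\in\BD^-$, does some $\BD^+$ formula agree with $\beta$ on all finite models of $\alpha$?
No computable function of $\alpha$ bounds the size of a smallest such formula.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BS} Balasubramanian, A.R., Schmidt, F.: The complexity of nested reset counter systems. In: LICS (2026). arXiv:2605.14850

\bibitem{BLP} Benedikt, M., Ley, C., Puppis, G.: Automata vs.\ logics on data words. In: CSL (2010)

\bibitem{CM} Colcombet, T., Manuel, A.: Fragments of fixpoint logic on data words. In: FSTTCS (2015). See also arXiv:1404.4827

\bibitem{CO} Czerwi\'nski, W., Orlikowski, {\L}.: Reachability in vector addition systems is Ackermann-complete. In: FOCS (2021)

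\bibitem{DHLT} Decker, N., Habermehl, P., Leucker, M., Thoma, D.: Ordered navigation on multi-attributed data words. In: CONCUR, LNCS 8704 (2014). arXiv:1404.6064

\bibitem{DT} Decker, N., Thoma, D.: On Freeze LTL with ordered attributes. In: FoSSaCS (2016). arXiv:1504.06355

\bibitem{DFS} Dufourd, C., Finkel, A., Schnoebelen, P.: Reset nets between decidability and undecidability. In: ICALP (1998)

\bibitem{Gabbay} Gabbay, D.: The declarative past and imperative future. In: Temporal Logic in Specification, LNCS 398 (1989)

\bibitem{Hartmanis} Hartmanis, J.: On the succinctness of different representations of languages. SIAM J.\ Comput.\ 9(1) (1980)

\bibitem{Kamp} Kamp, J.A.W.: Tense Logic and the Theory of Linear Order. Ph.D.\ thesis, UCLA (1968)

\bibitem{KSZ} Kara, A., Schwentick, T., Zeume, T.: Temporal logics on words with multiple data values. In: FSTTCS (2010). arXiv:1010.1139

\bibitem{KTWZ} Kuijer, L., Tan, T., Wolter, F., Zakharyaschev, M.: Separation and definability in fragments of two-variable first-order logic with counting. In: LICS (2025)

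\bibitem{KN} Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)

\bibitem{Leroux} Leroux, J.: The reachability problem for Petri nets is not primitive recursive. In: FOCS (2021)

\bibitem{MM} Mayr, E.W., Meyer, A.R.: The complexity of the finite containment problem for Petri nets. J.\ ACM 28(3) (1981)

\bibitem{MP} McNaughton, R., Papert, S.: Counter-Free Automata. MIT Press (1971)

\bibitem{Rogers} Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967)

\bibitem{WZ} Wolter, F., Zakharyaschev, M.: Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. arXiv:2404.02683 (2024)

\end{thebibliography}

\newpage
\appendix

\section{Alternating Navigation in BD-LTL}
\label{apx:alt}

\begin{proof}[Relays (Lemma~\ref{lem:relay})]
The \emph{transcript} of $(P,Q)$ lists the truth values in $w(P,Q)$ of all position subformulae of $\chi$ at all padding positions. It has at most $(2k+1)\cdot2R\cdot|\chi|=(4k+2)|\chi|^2$ bits. As position $0$ is a padding position, it determines whether $\chi$ holds.

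We claim that if $(P,Q)$ and $(P',Q')$ have the same transcript, then so does $(P,Q')$.
The lemma follows from this. Indeed, let $P\neq P'$, say $P\not\subseteq P'$. Then $\chi$ fails for $(P,[N]\setminus P)$ and holds for $(P,[N]\setminus P')$. By the claim, the $2^N$ pairs $(P,[N]\setminus P)$ have distinct transcripts.

To prove the claim, put $w=w(P,Q')$, $w_1=w(P,Q)$ and $w_2=w(P',Q')$. The word $w$ coincides with $w_1$ outside $Z_h$, and with $w_2$ outside $Z_{-h}$.
For a subformula $\theta$ of $\chi$, let $\ell(\theta)$ be the least $\ell\ge1$ with $\theta\in\ND^+_\ell$. It is odd if the top operator of $\theta$ is a future class operator, and even if it is a past class operator.
Put $m(\theta)=\min\{k-\ell(\theta),h-1\}\ge0$. Every subformula $\theta'$ of $\theta$ has $m(\theta')\ge m(\theta)$. We show by structural induction:
\begin{quote}
$(*)$ At the points in $Z_j$, the formula $\theta$ has the same truth values in $w$ and $w_1$ if $j\le m(\theta)$, and in $w$ and $w_2$ if $j\ge-m(\theta)$.
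\end{quote}
Every zone falls under at least one of the two cases, and $w_1,w_2$ have the same transcript. So if $(*)$ holds for a position formula and a zone, this formula has the same truth values in all three words on the padding of that zone. In particular, $(*)$ implies the claim.

If $h=k-1$ and $\ell(\theta)=1$, then $(*)$ holds by assumption. Otherwise we distinguish the top operator of $\theta$.
\begin{itemize}
\item For propositions and $@y$, the compared words coincide on the zones in question, since $m(\theta)\le h-1$. Boolean operators are immediate.

\item $\X\theta'$ and $\Y\theta'$ read $\theta'$ in the same zone or at a padding position. The induction hypothesis covers both.

\item The truth values of $\theta=\theta_1\U\theta_2$ on a zone are determined by those of $\theta_1,\theta_2$ on this zone and by that of $\theta$ at the position following the zone, if there is one. The latter is a padding position. So $(*)$ follows for one zone after the other, from the end of the word to its beginning. For $\S$ we proceed in the opposite order.

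\item Let $\theta=\C^r_y\psi$ and $i\in Z_j$. If $i+r\in Z_j$, the induction hypothesis applies to $\psi$ at the point $(i+r,i,y)$. If $i+r$ is outside the word, $\theta$ fails in all three words. Otherwise both $i$ and $i+r$ are padding positions, as $|r|\le R$. The key $\kappa(i,y)$ then occurs only at $i$. Hence the truth value of $\psi$ is determined by those of its position subformulae at $i$ and $i+r$, and these agree in all three words.

\item Let the top operator be a class operator. Then $m:=m(\theta)=k-\ell(\theta)$, because the case $h=k-1$, $\ell(\theta)=1$ has been dealt with. Consider a point $(i,i',y)$ in $Z_j$ with $j\le m$. Its key $\kappa$ is the same in $w$ and $w_1$, and it can occur only in $Z_{j-1}$, $Z_j$ and $Z_{j+1}$. So it occurs in a zone of index greater than $m$ only if $j=m$, and then only in $Z_{m+1}$.

For a future operator, $k-m=\ell(\theta)$ is odd. Then $Z_m$ is late and $Z_{m+1}$ is early, so occurrences in $Z_{m+1}$ lie before $i$. For a past operator, $k-m$ is even and they lie after $i$. In both cases the operator ignores them.
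All occurrences that it does inspect lie in zones of index at most $m$. There $w$ and $w_1$ have the same data, and the arguments of the operator have the same truth values by induction.
The comparison of $w$ and $w_2$ for $j\ge-m$ is symmetric. \qed
\end{itemize}
\end{proof}

\section{Definability in $\BD^\pm_k$ is Undecidable for $k\ge2$}
\label{apx:main}

\begin{proof}[Crowds (Lemma~\ref{lem:crowd})]
We use the finite Ramsey theorem: for all $L,q,a$ there is $a'$ such that every colouring of the $L$-subsets of an $a'$-element set with $q$ colours is constant on the $L$-subsets of some $a$-element subset.
Let $q=2^{4R+2}$. Choose $n$ so large that $|\chi|$ successive applications, starting from $[n]$, leave at least $2L$ elements.

Start with $H=[n]$ for every crowd. Call a formula \emph{stable} if its truth value at each point is the same for all choices of settings within the current sets. Shrinking the sets preserves stability. We make the subformulae without past class operators stable, from the leaves upwards.

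Propositions are stable. So is $@x$: the settings change only the values of starts, and these differ from the values of all other positions within distance $R$.
Boolean operators, LTL operators and $\C^r_x$ preserve stability.

It remains to treat a formula $\theta$ with top operator $\X^=$ or $\U^=$ and stable arguments. Its truth value at a point $(i,i',x)$ is determined by the set $O$ of the positions at or after $i$ that carry the value of $i'$.
\begin{itemize}
\item If $i'$ is in the body of a crowd, then $i\ge i'-R$ lies after the starts of that crowd. So $O$ does not depend on the settings.
\item If $i'$ is neither a start nor in a body, its value is never that of a start. Again $O$ does not depend on the settings.
\item If $i'$ is a start with value $d_S$, then $i$ lies before the body of its crowd. So $O$ consists of the $L$ body positions with value $d_S$, together with $i'$ if $i'\ge i$. It depends only on $S$.
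\end{itemize}
Each crowd has at most $2(2R+1)$ points of the last kind. Colour every $L$-subset $S$ of its set $H$ by the truth values that $\theta$ takes at these points when the start concerned carries $d_S$. This uses at most $q$ colours. After replacing each $H$ by a homogeneous subset, $\theta$ is stable.

There are at most $|\chi|$ such steps. At the end we keep $2L$ elements of each set. \qed
\end{proof}

\section{Definability in $\ND^\pm$ and $\BD^\pm$}
\label{apx:first}

\begin{proof}[Lemma~\ref{lem:counter}(a)]
Let $B=b(\mathcal M)$. Property (B1) is an LTL formula. The second part of (B2) is equivalent to $\G\neg\Next_{e_c}\res_c$. As $e_c$ is minimal, both parts of (B2) have the same meaning over the two orders. We assume (B1) and (B2) from now on.
Two positions $i<i'$ of the interval then agree on $e_c$ iff none of $i+1,\dots,i'$ resets $c$.

Call an increment of $c$ \emph{linked} to a later decrement of $c$ if the latter is the next $\mathrm{op}_c$-position with the same key for $y_c$. This notion depends on the order. Over either order it is a partial injection, and its domain is defined by
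\[
\mu_c:=\inc_c\land\Next_{y_c,\mathrm{op}_c}\dec_c .
\]
Property (B3) says that, over the given order, every decrement is the target of a link. We replace it by the following.
\begin{quote}
(B3$'$) For every counter $c$, the number of $\mu_c$-positions minus the number of $\dec_c$-positions lies in $\{0,\dots,B\}$ on every prefix. It is $0$ at every reset of $c$ and at the end of the word.
\end{quote}
For each $c$ this is checked by a partial deterministic automaton with states $0,\dots,B$. Every word acts on the states as an order-preserving partial map, and such a map has no non-trivial cycle. So the automaton is counter-free, and (B3$'$) is an LTL formula in $\mu_c$, $\dec_c$ and $\res_c$.

Assume (B3). Over the given order no link crosses a reset of its counter. The links therefore assign to the decrements distinct earlier increments since the last reset, and the path is a run.
The difference in (B3$'$) counts the open links. It is at most the current value of $c$, and it vanishes at resets and at the end. So (B3$'$) holds over the given order.
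Since $e_c$, if present, is constant along a link, the increment linked to a decrement is also the last earlier $\mathrm{op}_c$-position with the same value of $y_c$. Hence the discrete order has the same links, and (B3$'$) holds over it as well.

Conversely, assume (B3$'$) over one of the two orders. The final difference is $0$, so every decrement is the target of a link. The difference is $0$ at resets, so no link crosses one. Thus $e_c$, if present, is constant along each link, which is therefore a link over the given order. This is (B3).

It remains to rewrite $\zeta_{1,1}(p)=\F(\rt\land\Prev\X p\land\X\Prev\X p)$ on the models of (B1)--(B3). These encode runs, so they have at most $B$ roots.
Let $\nu_n$ be an LTL formula that holds exactly at the $n$-th root. Then $\Y\nu_n$ holds exactly at its successor, and $\zeta_{1,1}(p)$ can be replaced by
\[
\bigvee_{n=1}^{B}\Bigl(\F(\X p\land\Next\nu_n)\land\F(\X p\land\Next\Y\nu_n)\Bigr).
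\]
As $x$ is minimal, this formula too has the same meaning over both orders. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:counter}(b)]
Let $1\le N\le b(\mathcal M)$ be finite. Take a run of $\mathcal M$ after which some counter has value at least $N$, and continue it in $\mathcal M'$ through $N$ full cycles for that counter.
Turn it into a data word as follows. Each $e_c$ receives a new value at the first position and at resets of $c$, and is otherwise unchanged. Each decrement of $c$ repeats the $y_c$-value of an increment of $c$ that comes after the last reset and has not been used yet. All other values are new.

Use this word, with padding, as the zone $Z_0$ of a $(1,1)$-relay of width $N$ and margin $|\chi|$. Its exits are the $\nop$-positions of the cycles. The cells are single positions that carry $p$ iff they are on, and all values not prescribed by the definition of a relay are new.
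Every $w(P,Q)$ satisfies (B1)--(B3). By \eqref{eq:disj} it satisfies $\Phi_{\mathcal M}$, and hence $\chi$, iff $P\cap Q\ne\emptyset$. Lemma~\ref{lem:relay} gives $N\le6|\chi|^2$. \qed
\end{proof}

\end{document}
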